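# Forging Haplotypes: $O(L\log L)$ Sequences Realize Every Set of Pairwise Allele Counts with Constant Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise allele counts of $N$ haplotypes over $L$ SNPs are considered safe from reconstruction when many haplotype matrices share them. Zhou et al. supported this view by a counting argument, and showed that finding even one matrix with given counts is NP-hard. We ask whether the other matrices can actually be produced when the study is large. Say that integer counts have *slack* $\eta$ if they are the expected counts of some population after each allele is flipped independently with probability $\eta/2$. We prove that, for fixed $\eta>0$ and even $N\ge C(\eta)L\log L$, every count set with slack $\eta$ is realized exactly by an $N\times L$ binary matrix. Given samples from a distribution certifying the slack, a randomized algorithm finds such a matrix with polynomially many real arithmetic operations. The order $L\log L$ is optimal. If $N^2\le e^{\eta L/8}$, the matrix can be chosen to avoid every real participant's haplotypes. The algorithm also applies, with high probability, to counts sampled from a known Markov haplotype model whose probabilities are bounded away from zero.

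## 1 Introduction

Genome studies publish aggregate statistics in place of DNA sequences. Such statistics can reveal who took part in a study [12], and sometimes the sequences themselves [20]. Zhou et al. [21] proposed a rule for deciding when pairwise allele counts resist the second threat. They compared the number of $N\times L$ haplotype matrices with the number of count sets, and placed data in a *Green zone* when $2N/\log(N+1)>L$, that is, when $N$ is at least of order $L\log L$. There they expect each real haplotype to be absent from some other matrix with the same counts.

**The missing matrices.** This argument is an average over count sets. It guarantees nothing about the set being released, and it exhibits no second matrix. Exhibiting one appears difficult. Zhou et al. showed that the task is NP-hard, and they left its average-case complexity open. It requires solving about $L^2/2$ quadratic equations exactly in binary unknowns, with far fewer rows than equations.

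**Our work.** We ask which count sets in the Green zone come from a matrix at all, and whether that matrix can be found. We show that, for even $N$ above a constant multiple of $L\log L$, integrality of the counts and one convex condition, slack, are sufficient. The solution can be built without the real sequences. Its exactness comes from *phasing*: we first generate genotypes, and then remove all remaining error by choosing how their heterozygous alleles are split between the two haplotypes.

**Contributions.**

- *Exact realization at the optimal order.* Every count set with constant slack has a solution when $N$ is even and $N\ge CL\log L$. A solution can be found efficiently from samples certifying the slack (Theorem 1). The statement fails below $(\frac14-\varepsilon)L\log L$ (Theorem 3).
- *A worst-case form of the Green zone.* Under the same conditions, and unless $N$ is exponential in $L$, some solution avoids all the real haplotypes at once (Corollary 1).
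- *Average-case tractability.* At this order of $N$, counts drawn from a known, nondegenerate Markov model can be realized in polynomial time with high probability (Theorem 2).

## 2 Backgrounds and Assumptions

### 2.1 Count Sets

Throughout, $L\ge2$ and $\log$ has base 2. Each of $K$ participants contributes two haplotypes, so **$N=2K$ is even**. We write the major allele as $+1$ and the minor allele as $-1$.

A *count set* $d$ consists of integers $C_j$ and $C_{ij}$, for $i<j$. A *solution* is a matrix in $\{\pm1\}^{N\times L}$ in which $C_j$ rows have $+1$ at site $j$, and $C_{ij}$ rows have $+1$ at both $i$ and $j$. Equivalently, its columns have means and covariances

$$m_j=\frac{2C_j}{N}-1,\qquad D_{ij}=\frac{4C_{ij}-2C_i-2C_j+N}{N}-m_im_j\quad(i\ne j).$$

We regard $D$ as a symmetric matrix with zero diagonal, and write $\|\cdot\|$ for the operator norm.

### 2.2 Slack

Let $0<\eta\le1$. A *witness with slack $\eta$* for $d$ is a random vector $Z\in[-1+\eta,1-\eta]^L$ such that

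$$\mathbb EZ=m,\qquad \operatorname{Cov}(Z_i,Z_j)=D_{ij}\quad(i\neq j).$$

This agrees with the description in the abstract. A random haplotype multiplied by $1-\eta$ is a witness for its flipped version. Conversely, for $\eta<1$, drawing independent signs with means $Z_j/(1-\eta)$ gives a suitable population. The witness may have exponentially large support and long-range correlations.

Slack survives small changes of the counts. Let $\operatorname{Cov}^\circ$ denote the covariance matrix with its diagonal set to zero.

**Lemma 1.** *Let $Z$ be a random vector in $[-1+\eta,1-\eta]^L$. Suppose that*

$$|m-\mathbb EZ|_\infty\le\eta/4,\qquad \|D-\operatorname{Cov}^\circ Z\|\le\eta^2/32.$$

*Then $d$ has a witness with slack $\eta/2$. It can be sampled efficiently, given samples of $Z$ and its first two moments.*

Taking $Z$ constant gives a test that uses only $d$: it suffices that $|m|_\infty\le1-\eta$ and $\|D\|\le\eta^2/32$.

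### 2.3 Computational Model

We charge unit cost for arithmetic on real numbers, square roots, sines, and drawing uniform or Gaussian variables. Polynomial time means polynomial in $N$ and $L$ in this model. We do not analyze bit complexity. The output is a binary matrix and can be checked exactly.

## 3 Case 1: Forging from Allele Counts

### 3.1 The Problem

Given $d$, we want some solution, preferably one that omits specified haplotypes. The size of $N$ alone cannot make this easy. The NP-complete instances of [21] have every $C_j=3$, so their solvability is the same for all $N\ge3L$. Size alone cannot guarantee a second solution either, as the matrix with only major alleles shows. Slack excludes such cases.

### 3.2 When a Solution Can Be Built

**Theorem 1.** *For every $\eta\in(0,1]$ there is a constant $C(\eta)$ such that the following holds. Let $N\ge C(\eta)L\log L$ be even, and let $d$ have a witness with slack $\eta$.*

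1. *The count set $d$ has a solution.*
2. *Given $d$ and independent samples of the witness, a polynomial-time algorithm outputs a solution with probability at least $3/4$.*
3. *Any fixed haplotype occurs in the output with probability at most $\frac12Ne^{-\eta L/8}$.*

A union bound gives the following consequence.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\mathcal L$ be a list of haplotypes with $N|\mathcal L|\le e^{\eta L/8}$. With probability at least $1/4$, the algorithm outputs a solution that avoids $\mathcal L$. In particular, if $N^2\le e^{\eta L/8}$, then every solution is disjoint from some other solution.*

**The construction.** The algorithm has three steps. Proofs are in Appendices B–E.

1. Sample the witness and apply a small linear correction. This gives a real $K\times L$ matrix with exactly the required moments and entries bounded away from $\pm1$.
2. Round this matrix to genotypes in $\{-1,0,1\}$, keeping the single counts exact. The zeros, which are the heterozygous sites, are placed in two triangular patterns.
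3. Phase the heterozygous sites one SNP at a time. For each SNP, run a random walk in the cube that keeps its pair counts with all earlier SNPs exact.

A walk with $j$ linear constraints normally stalls with up to $j$ fractional coordinates. The triangular pattern prevents this. The participants are arranged in groups of size $r$, and SNP $i$ is homozygous after group $i$. Only one constraint expires in each group, and parity forces the last fractional coordinate of that constraint to be $\pm1$.

The errors made in group $p$ must be absorbed by later groups. SNP $i>p$ has about $r(i-p)$ rows left for this purpose. The squared length of a correction is therefore of order

$$\sum_{i>p}\frac1{r(i-p)}=O\!\left(\frac{\log L}{r}\right).$$

This is small once $r$ is a large multiple of $\log L$, which explains the order $L\log L$.

### 3.3 The Impact of Genetic Structure

Zhou et al. model linkage by a heterogeneous Markov chain along the SNPs. Samples from this model have slack without any added noise.

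**Theorem 2.** *Fix $\gamma\in(0,1/2]$, and consider a Markov chain on $L$ sites whose initial and transition probabilities lie in $[\gamma,1-\gamma]$. Let $d$ be the count set of $N$ independent haplotypes from it, where $N\ge C(\gamma)L\log L$ is even. With probability at least $1-e^{-L}$, the set $d$ has a witness with slack $\gamma^2/8$ that can be sampled efficiently from $d$ and the parameters of the chain. In that event, Theorem 1 and Corollary 1 apply with $\eta=\gamma^2/8$.*

### 3.4 When a Solution Cannot Be Built

**Theorem 3.** *Fix $\varepsilon>0$ and let $L\to\infty$, with $N$ even and $200L\le N\le(\frac14-\varepsilon)L\log L$. Among the count sets with slack $1/2$, the fraction that have a solution is at most $2^{-(\varepsilon-o(1))L^2\log L}$.*

Hence, for each fixed $\eta\le1/2$, the sample size beyond which slack guarantees a solution is $\Theta(L\log L)$. Lemma 1 and Theorems 2 and 3 are proved in Appendix F.

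## 4 Case 2: Forging from Test Statistics

Studies often publish the squared correlations $r_{ij}^2$ without their signs. Following [21], call a sign assignment *valid* if the resulting counts have a solution. Deciding whether a valid assignment exists is NP-complete in general [21]. For balanced, weakly linked SNPs in a large study, nearly every assignment is valid.

**Corollary 2.** *There are absolute constants $C,c>0$ with the following property. Let $N\ge CL\log L$ be even, and let $d$ be a count set with all $C_j=N/2$ and all $|r_{ij}|\le c/\sqrt L$. Then all but an $e^{-L}$ fraction of the sign assignments to its r-squares are valid.*

The proof is in Appendix F.

## 5 Related Work

Realizing pair counts is Chvátal's intersection pattern problem [4]. It is closely related to isometric embedding in a hypercube, surveyed by Deza and Laurent [9].

Kuperberg, Lovett and Peled [16] obtain exact solutions, for moments at or near those of the uniform distribution, from a local limit theorem. Their argument is nonconstructive, and for pair counts their general bound requires at least order $L^{12}$ rows. For the single target of pairwise orthogonal columns, de Launey and Levin [7] began the asymptotic enumeration of solutions, and Davis [5] reached $N\ge CL^3$. That target also has algebraic solutions with $N=O(L)$. Theorem 3 shows that this behavior is exceptional.

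If rows may carry real weights, Carathéodory's theorem gives $O(L^2)$ rows; see Koller and Megiddo [14]. Boedihardjo, Strohmer and Vershynin [3] match two-way marginals exactly by reweighting at least order $L^2$ random points. We know of no earlier result that realizes all count sets with constant slack using $o(L^2)$ unweighted rows.

Our rounding procedure is the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [2]. We run it with hard constraints, as in the cube method of Deville and Tillé [8]. Lemma 2 is a weighted variant of the analyses in [2] and [11], and takes its orthogonal decomposition from Harshaw et al. [11].

Several other ideas are borrowed. Counting frozen coordinates follows Lovett and Meka [17]. Sequential rounding with least-squares correction is reminiscent of Babai's algorithm [1], and reserving a structure to absorb the final error is standard in design theory [13]. We also use the method of mixtures [6], a Newton–Schulz step, and Gaussian sign rounding with Krivine's sine correction [10, 15]. Our contribution is the triangular phasing scheme, together with the proof that logarithmic group size lets the walk finish with no error.

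## 6 Conclusion

For count sets with constant slack, the alternative matrices on which the Green zone relies exist at the predicted order of sample size, and can be built from a witness. Table 1 lists the results.

**Table 1.** Main results, for even $N$.

| Count set | Sample size | Result |
|---|---|---|
| Slack $\eta$ | $N\ge C(\eta)L\log L$ | Always solvable; efficiently, given witness samples |
| Slack $\eta$ | As above, and $N^2\le e^{\eta L/8}$ | Every solution has a disjoint alternative |
| Known nondegenerate Markov model | $N\ge C(\gamma)L\log L$ | Efficiently solvable with high probability |
| Slack $1/2$ | $200L\le N\le(\frac14-\varepsilon)L\log L$ | Almost never solvable as $L\to\infty$ |

Our constants are large, and the sharp constant remains open. Alternative solutions also give no protection against statistical identification attacks such as [12, 20].

## A Notation and Standard Tools

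We write $|\cdot|$ for the Euclidean norm and $W_j$ for column $j$ of a matrix $W$. The unsubscripted letters $C,c$ denote positive constants that may change from line to line. A random vector $Y$ is *$\kappa$-subgaussian* if $\mathbb Ee^{\langle v,Y\rangle}\le e^{\kappa|v|^2}$ for all $v$.

Besides the scalar inequalities of Hoeffding, Bernstein and Chernoff, we use three facts.

**Fact 1** (net argument; see [19]). Let $W$ be a random $a\times b$ matrix such that $y^TWx$ is $\kappa$-subgaussian for all unit vectors $x,y$. Then $\|W\|^2\le C\kappa(a+b+t)$ with probability at least $1-e^{-t}$. The hypothesis holds if each column is $\kappa$-subgaussian conditionally on the past.

**Fact 2** (matrix Chernoff bound [18]). Let $x_1,\dots,x_n\in\mathbb R^L$ be independent, with $\mathbb Ex_kx_k^T=I$ and $|x_k|^2\le b$. Then $\|\frac1n\sum x_kx_k^T\|\le2$ except with probability $L(e/4)^{n/b}$.

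**Fact 3** (covariance estimation [19]). Let $x_1,\dots,x_N\in\mathbb R^L$ be independent copies of a $\kappa$-subgaussian vector, with $N\ge L+t$. With probability at least $1-2e^{-t}$,

$$\Big\|\frac1N\sum x_kx_k^T-\mathbb Ex_1x_1^T\Big\|\le C\kappa\sqrt{(L+t)/N}.$$

## B The Rounding Walk

Let $\mathcal I$ be a finite ordered set. Fix an inner product $\langle\cdot,\cdot\rangle_*$ on $\mathbb R^{\mathcal I}$ and a subspace $\mathcal N$. For $B\subseteq\mathcal I$, let $\mathcal N(B)$ be the set of vectors in $\mathcal N$ supported on $B$.

The walk starts at $b=b^0\in[-1,1]^{\mathcal I}$, with *free set* $B=\mathcal I$. To *retire* an index is to remove it from $B$. While $B$ is nonempty, we begin a *phase* by retiring its first index $t$, the *pivot*. The following is then repeated as long as $|b_t|<1$.

- If some $s\in B$ has $|b_s|=1$, retire one such $s$.
- Otherwise, let $u$ be the $*$-shortest vector of $\mathcal N(B\cup\{t\})$ with $u_t=1$. Move to one of the two endpoints of $(b+\mathbb Ru)\cap[-1,1]^{\mathcal I}$, with probabilities that preserve the mean.

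Suppose that a vector of $\mathcal N(B\cup\{t\})$ with $u_t=1$ exists whenever $|b_t|<1$. We verify this in both applications. Each move fixes a new coordinate, so the walk reaches a sign vector in $b^0+\mathcal N$ within $|\mathcal I|$ moves.

When $s$ retires and leaves the free set $B$, let $n_s$ be a unit vector in $\mathcal N(B\cup\{s\})$ orthogonal to $\mathcal N(B)$. Put $n_s=0$ if these spaces coincide. The nonzero vectors $n_s$ are orthonormal.

Consider a phase that retires $t=s_0,s_1,\dots$. Let $u^{(k)}$ be the shortest vector above just after $s_k$ retires, and put $u^{(-1)}=0$. If $B$ is the free set at that moment, then $u^{(k)}-u^{(k-1)}$ lies in $\mathcal N(B\cup\{s_k\})$. By minimality it is orthogonal to $\mathcal N(B)$. Hence there are numbers $\delta_s$ with

$$u^{(k)}-u^{(k-1)}=\delta_{s_k}n_{s_k},\qquad |u^{(k)}|_*^2=\sum_{l\le k}\delta_{s_l}^2. \tag{1}$$

If the pivot starts at $\pm1$, put $\delta_t=0$.

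**Lemma 2.** *Give each index a weight $w_s>0$ when it retires, determined by the history so far. Suppose that $\sum\delta_s^2/w_s\le1$ in every phase. Then at any stopping time, and for every $v$,*

$$\mathbb E\exp\Big(\langle v,b-b^0\rangle_*-32\sum_{s\text{ retired}}w_s\langle v,n_s\rangle_*^2\Big)\le1 .$$

*In particular, if all weights are at most $w$, then $\mathbb Ee^{\langle v,b-b^0\rangle_*}\le e^{32w|v|_*^2}$.*

*Proof.* It suffices to prove the first inequality for one phase, conditionally on its past. Let $M_k$ be the inner product of $v$ with the displacement after $k$ moves of the phase. Put $\sigma_0=0$ and

$$\sigma_k^2=16\sum w_s\langle v,n_s\rangle_*^2,$$

where the sum is over indices retired in this phase before move $k$. Then $M_k$ is a martingale, and $\sigma_k$ is predictable and nondecreasing.

By (1), the displacement is $\sum\alpha_s\delta_sn_s$, where $\alpha_s$ is the change in $b_t$ since $s$ retired. Since $|\alpha_s|\le2$, Cauchy–Schwarz gives $|M_k|\le\sigma_k/2$.

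Define

$$h(x,\sigma)=\cosh\sigma+x\,\frac{\sinh\sigma}{\sigma},\qquad f(x,\sigma)=e^{-2\sigma^2}h(x,\sigma),$$

extended continuously to $\sigma=0$. Suppose $|x|\le\sigma/2$. Then $h\ge e^x$ by convexity, and $h\ge\frac12\cosh\sigma$. Moreover,

$$\sigma\cosh\sigma-\sinh\sigma=\int_0^\sigma y\sinh y\,dy\le\tfrac12\sigma^2\sinh\sigma,$$

so $\partial_\sigma h\le\frac54\sigma\cosh\sigma\le4\sigma h$. Thus $f$ is nonincreasing in $\sigma$ in this range.

Since $f$ is affine in $x$, the process $f(M_k,\sigma_k)$ is a supermartingale starting at 1. It dominates $e^{M_k-2\sigma_k^2}$, which proves the first claim. The second follows from Bessel's inequality. ∎

## C Exact Phasing

**Proposition 1.** *For $\theta\in(0,1]$ and $\kappa_0\ge1$, there is a constant $C(\theta,\kappa_0)$ such that the following holds whenever $r\ge C(\theta,\kappa_0)\log L$.*

*Let the rows be divided into groups $\Gamma_p$ of size $r$, for $-L<p\le L$. Fix sets $H_j\subseteq\bigcup_{p\le j}\Gamma_p$, for $1\le j\le L$, such that*

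$$|H_i\cap H_j\cap\Gamma_p|\ge\theta r\qquad(p\le i<j). \tag{2}$$

*Let $\tau_{ij}\equiv|H_i\cap H_j|\pmod 2$ be random integers. Suppose that, for some filtration, $\tau_j=(\tau_{ij})_{i<j}$ is $\mathcal F_j$-measurable and is $\kappa_0rL$-subgaussian given $\mathcal F_{j-1}$.*

*Then a polynomial-time algorithm finds, with probability at least $0.95$, vectors $A_j$ equal to $\pm1$ on $H_j$ and to zero elsewhere, such that $\langle A_i,A_j\rangle=\tau_{ij}$ for all $i<j$.*

*Proof.* For $j=1,\dots,L$, let $b^0$ be the shortest vector supported on $H_j$ with $\langle A_i,b^0\rangle=\tau_{ij}$ for all $i<j$. Run the walk from $b^0$, with the Euclidean inner product, the rows ordered by group, and

$$\mathcal N=\{u\in\mathbb R^{H_j}:\langle A_i,u\rangle=0\text{ for all }i<j\}.$$

Let $A_j$ be the endpoint. The algorithm gives up if a step is undefined. We include the coins of the first $j$ walks in $\mathcal F_j$.

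**Halting rules.** Let $q\in(0,1)$ be a constant chosen below. Call a set of rows *$q$-sparse* if it has at most $qr$ rows in each group. Let $P_j$ be the following property: for every $-L\le p\le L$, every $q$-sparse $F$, and every real vector $x$,

$$\sum_{\substack{s\in H_j\setminus F\\ s\text{ after }\Gamma_p}}\Big(\sum_{p<i<j}A_{si}x_i\Big)^2\ \ge\ \frac\theta2\sum_{p<i<j}r(i-p)x_i^2 . \tag{3}$$

Column indices $i$ are always at least 1. Put

$$\ell=\frac{2(1+\ln 2L)}{\theta r}.$$

We may assume $\ell\le1/4$ and $qr\ge2$. Columns $i\le p$ vanish after $\Gamma_p$. So, by the formula for a least-norm solution, (3) implies:

> $(*)$ If $z\in\mathbb R^{j-1}$ has $z_i=0$ for $i\le p$, then there is a vector $y$, supported on the rows of $H_j\setminus F$ after $\Gamma_p$, with $\langle A_i,y\rangle=z_i$ for all $i<j$ and $|y|^2\le\ell|z|_\infty^2$.

For the analysis only, we halt at column $j$ in three cases.

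1. If $P_j$ fails, halt and put $A_j=0$.
2. If $|b^0|_\infty>1/2$, halt and put $A_j=b^0$.
3. As soon as a group later than the pivot's group has $\lfloor qr\rfloor$ retired rows, halt and put $A_j=b$.

All columns after a halt are set to zero. By rule 3, the retired rows in groups after the pivot's group always form a $q$-sparse set. Hence $(*)$ always supplies a vector supported on free rows. We show that the walk never stalls and that halting is unlikely.

**Step 1: the starting point.** Let $W$ consist of the first $j-1$ columns restricted to $H_j$, and put $R=W^TW$. Taking $p=-L$ in (3) gives $R\succeq\frac12\theta rL\,I$. Therefore $b^0=WR^{-1}\tau_j$ is conditionally $(2\kappa_0/\theta)$-subgaussian.

Each row of $W$ has squared length at most $L$, so each coordinate of $b^0$ is conditionally $4\kappa_0/(\theta^2r)$-subgaussian. The total probability of halting by rule 2 is at most

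$$4L^2r\,e^{-\theta^2r/(64\kappa_0)}\le0.01 .$$

**Step 2: the directions.** Let the pivot $t$ lie in $\Gamma_p$, with $|b_t|<1$.

First suppose that $1\le p<j$ and $t\in H_p$. Let $\mu$ be the number of free rows in $H_p\cap\Gamma_p$; call these rows *partners*. If $\mu=0$, every other coordinate of $b$ in $H_p\cap H_j$ equals $\pm1$. The equation $\langle A_p,b\rangle=\tau_{pj}$ then makes $b_t$ an odd integer, a contradiction. So $\mu\ge1$.

The vector

$$u'=e_t-\frac{A_{tp}}\mu\sum_{s\text{ partner}}A_{sp}e_s$$

is orthogonal to $A_i$ for $i\le p$. Its inner products with the other earlier columns have absolute value at most 2. By $(*)$, a vector of squared length at most $4\ell$ on later free rows cancels them. Conversely, orthogonality to $A_p$ forces squared length at least $1/\mu$ on the partners. Thus the shortest direction $u$ exists, and

$$1+1/\mu\ \le\ |u|^2\ \le\ 1+1/\mu+4\ell\ \le\ 3. \tag{4}$$

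In every other case, take $u'=e_t$. Then (4) holds with $\mu=\infty$.

**Step 3: the weights.** Call a retirement *early* if the row belongs to a group later than the pivot's. Call all other retirements *ordinary*.

An early retirement leaves $\mu$ unchanged. By (1), it increases $|u|^2$ by $\delta_s^2$, within one of the intervals in (4). During a phase, $|u|^2$ never decreases. Hence the sum of $\delta_s^2$ over the early retirements of a phase is at most the measure of the union of those intervals. Separating the values $\mu<1/(2\sqrt\ell)$ from the rest bounds this measure by

$$2\sqrt\ell+(2\sqrt\ell+4\ell)\le8\sqrt\ell .$$

The sum over the ordinary retirements of a phase is at most 3. So Lemma 2 applies with weight $16\sqrt\ell$ for early retirements and weight 6 for ordinary ones. Both weights are at most 8.

Together with Step 1, this shows that every $A_j$, halted or not, is $\kappa$-subgaussian given $\mathcal F_{j-1}$, where

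$$\kappa=256+2\kappa_0/\theta .$$

This constant does not depend on $q$ or $r$.

**Step 4: rule 3 is unlikely.** Fix $j$ and a group $\Gamma$, and condition on the start of the walk. Stop at a halt, or just before a pivot is first taken from $\Gamma$ or a later group. Put $V=\sum w_sn_sn_s^T$, summed over retired rows. Then $V\preceq8I$.

We bound $V_{ss}$ for $s\in\Gamma\cap H_j$. Early retirements contribute at most $16\sqrt\ell$, by Bessel's inequality. An ordinary retirement contributes only if $s$ is still free afterwards. If there are any such retirements, let $B$ be the free set after the last one.

By $(*)$, applied to row $s$ of the earlier columns, there is a vector $y$ with $|y|^2\le\ell$ and $e_s-y\in\mathcal N(B)$. The vectors $n$ of these ordinary retirements are orthogonal to $\mathcal N(B)$, so $\langle n,e_s\rangle=\langle n,y\rangle$. They therefore contribute at most $6\ell$. In total, $V_{ss}\le22\sqrt\ell$.

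Let $z$ be the restriction of $b-b^0$ to $\Gamma\cap H_j$, and let $V_\Gamma$ be the corresponding principal submatrix of $V$. Average Lemma 2 over a standard Gaussian vector $v$ on these coordinates. This gives

$$\mathbb E\Big[\det(I+64V_\Gamma)^{-1/2}\exp\Big(\tfrac12z^T(I+64V_\Gamma)^{-1}z\Big)\Big]\le1 .$$

The bounds on the norm and the diagonal of $V$ now imply

$$\mathbb Ee^{|z|^2/1026}\le e^{704r\sqrt\ell}.$$

If $\Gamma$ triggers rule 3, then $\lfloor qr\rfloor$ of its coordinates have moved from $[-\frac12,\frac12]$ to $\pm1$. In that case $|z|^2\ge qr/8$. When $\ell$ is small enough in terms of $q$, this has probability at most $e^{-cqr}$. A union bound over the $2L^2$ pairs $(j,\Gamma)$ gives at most $0.01$.

**Step 5: sparse sets of rows carry little mass.** Fix $p$. Keep the rows after $\Gamma_p$ and the columns $i>p$, and divide column $i$ by $\sqrt{r(i-p)}$. Call the resulting matrix $\tilde A$.

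Give group $p'$ *level* $h$ if $2^h\le p'-p<2^{h+1}$, and assign levels to columns in the same way. There are $O(\log L)$ levels. Rows of level $h$ vanish on columns of level $k<h$.

Let $\bar q=q\ln(e/q)$, and assume $\bar qr\ge\log L$. Within $a$ consecutive groups there are at most $e^{\bar qra}$ sets that are $q$-sparse, each with at most $\bar qra$ rows. By Fact 1 and a union bound, with probability at least $0.99$,

$$\|\tilde A[F,\text{ level }k]\|^2\le C\kappa\,\frac{\bar qra+2^k+\log L}{r2^k} \tag{5}$$

for all $p$ and $k$, all intervals of $a$ groups, and all $q$-sparse $F$ inside the interval. We include the same statement for $q=1$ in this event.

For a $q$-sparse set $F$, split the submatrix $\tilde A[F]$ with rows in $F$ into blocks $(h,k)$, where $h\le k$.

- A block with $\bar qr2^h\ge2^k$ has norm at most $C\sqrt{\kappa\bar q\,2^{h-k}}$. Blocks with the same value of $k-h$ have disjoint rows and disjoint columns. Summing over $k-h$, these blocks together have norm at most $C\sqrt{\kappa\bar q}$.
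- For fixed $k$, the remaining blocks occupy an interval of $a$ groups with $\bar qra<2^{k+1}$. By (5), their union has squared norm at most $C\kappa(2^k+\log L)/(r2^k)$. Different values of $k$ use disjoint columns, so the total squared norm is at most $C\kappa\log L/r$.

Therefore

$$\|\tilde A[F]\|^2\le C\kappa\Big(\bar q+\frac{\log L}r\Big),\qquad \|\tilde A\|^2\le C\kappa, \tag{6}$$

where the second bound is the case $q=1$.

**Step 6: rule 1 is unlikely.** Fix $p$ and $j$, and let $Q$ be the strictly upper triangular part of $\tilde A[H_j]^T\tilde A[H_j]$. Replace column $i$ of $Q$ by zero if the columns of $\tilde A$ before $i$ violate the second bound in (6). This change is predictable, and it has no effect when (6) holds.

Let $Q^{(k)}$ consist of the columns of level $k$. It has at most $2^k$ columns, supported on a fixed set of at most $2^{k+1}$ rows. For unit vectors $x$ and $y$,

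$$x^TQ^{(k)}y=\sum_i\frac{y_i}{\sqrt{r(i-p)}}\Big\langle \mathbf 1_{H_j}\sum_{i'<i}x_{i'}\tilde A_{i'},\ A_i\Big\rangle ,$$

where the sum omits replaced columns. By Step 3, this variable is $C\kappa^2/(r2^k)$-subgaussian. Apply Fact 1 and sum the squared norms over $k$. With probability at least $0.99$, we get $\|Q\|^2\le C\kappa^2\log L/r$ for all $p$ and $j$.

Suppose no halt occurred before column $j$. By (2), each column $i<j$ of $\tilde A[H_j]$ has squared length at least $\theta$. For $x$ supported on these columns,

$$|\tilde A[H_j\setminus F]x|^2\ge\big(\theta-2\|Q\|-\|\tilde A[F]\|^2\big)|x|^2\ge\tfrac\theta2|x|^2 .$$

The last inequality holds if we first choose $q$ small in terms of $\theta$ and $\kappa$, and then choose $r/\log L$ large. After rescaling $x$, this is $P_j$.

The total probability of halting is at most $0.04$. Without a halt, every walk ends at a sign vector that satisfies its constraints. ∎

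## D A Fractional Matrix with Exact Moments

Put $g=\lceil4/\eta\rceil$ and $n_0=\lfloor K/g\rfloor$. Constants in this appendix may depend on $\eta$.

**Lemma 3.** *Under the hypotheses of Theorem 1, with probability at least $0.95$ one can compute a matrix $X\in[-1+\eta/2,\,1-\eta/2]^{K\times L}$ such that*

$$\sum_sX_{sj}=Km_j,\qquad\langle X_i,X_j\rangle=K(m_im_j+D_{ij})\quad(i\ne j).$$

*Apart from fewer than $g$ rows, $X$ consists of $n_0$ cells of $g$ identical rows.*

*Proof.* Let $Y$ be $Z-m$ plus an independent uniform vector from $\{\pm\eta/4\}^L$. Then $|Y|_\infty\le2$ and $|m+Y|_\infty\le1-3\eta/4$. The covariance $S$ of $Y$ agrees with $D$ off the diagonal, and satisfies $S_{ii}\le1$ and $S\succeq\eta^2I/16$.

Write $|y|_S^2=y^TS^{-1}y$. Then $|Y|_S^2\le CL$, and $|y|_\infty\le|y|_S$ for every $y$.

Put $\epsilon=\eta/100$, $n_1=\lceil\epsilon n_0\rceil$ and $n=n_0-2n_1$. Draw independent copies $y_1,\dots,y_n$ of $Y$, with average $\bar y$, and define

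$$\Delta=\frac1n\sum y_ky_k^T-S,\qquad J=S^{-1/2}\Delta S^{-1/2}.$$

Each of the following four statements holds with probability at least $0.99$.

(a) *$\|J\|\le1$.* This follows from Fact 2, since $J\succeq-I$ always.

(b) *$|\bar y|_S^2\le100L/n$.* This is Markov's inequality.

(c) *$|\Delta e_i|_S^2\le CL/n$ for all $i$.* The vectors $v_k=S^{-1/2}(y_{ki}y_k-Se_i)$ are independent and centered, with $|v_k|^2\le CL$ and covariance at most $4I$. So $\sum_{k\ne l}\langle v_k,v_l\rangle$ has mean zero and variance at most $32n^2L$. By Chebyshev's inequality, it exceeds $100nL$ with probability less than $0.01/L$. Expand $|\sum v_k|^2=n^2|\Delta e_i|_S^2$ and take a union bound over $i$.

(d) *$|\Delta S^{-1}y_k|_\infty\le\epsilon$ for all $k$.* Coordinate $i$ of this vector equals

$$\frac1n\sum_l\big(y_{li}\,y_l^TS^{-1}y_k-y_{ki}\big).$$

The term $l=k$ contributes $O(L/n)$. Given $y_k$, the other summands are independent and centered, with absolute value and variance at most $CL$. By Bernstein's inequality, the total failure probability is at most $2nLe^{-cn/L}$.

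Assume (a)–(d). Put $T=I-\frac12\Delta S^{-1}$ and $z_k=T(y_k-\bar y)$. Then $\sum z_k=0$. Also $|T\bar y|_S\le\frac32|\bar y|_S$, so $|z_k-y_k|_\infty\le\epsilon$.

The identity $1-(1-x/2)^2(1+x)=x^2(3-x)/4$ gives

$$P:=S-\frac1n\sum z_kz_k^T=\tfrac14S^{1/2}J^2(3I-J)S^{1/2}+(T\bar y)(T\bar y)^T .$$

By (a), $0\preceq P\preceq\Delta S^{-1}\Delta+(T\bar y)(T\bar y)^T$. Hence $P_{ii}\le CL/n$, by (b) and (c).

Factor $P=F^TF$ with $F$ square. Let $O$ be a uniformly random $n_1\times L$ matrix with orthonormal columns, and put $W=\sqrt{n/2}\,OF$. Each column of $W$ is uniform on a sphere of radius at most $C\sqrt L$ in $\mathbb R^{n_1}$. A coordinate of a uniform unit vector exceeds $t$ in absolute value with probability at most $2e^{-n_1t^2/2}$. So all entries of $W$ lie in $[-\epsilon,\epsilon]$ with probability at least $0.99$.

The vectors $z_k$, the rows of $W$, and the rows of $-W$ form $n_0$ vectors. Their sum is zero, and the sum of their outer products is $nS$.

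Multiply these vectors by $\sqrt{K/(gn)}$, which lies in $[1,1+2\epsilon]$. Repeat each one $g$ times, append $K-gn_0$ zero vectors, and add $m$ to every row. The resulting matrix has the required moments. Its entries have absolute value at most $1-3\eta/4+6\epsilon\le1-\eta/2$. ∎

## E Proof of Theorem 1

Fix a matrix $X$ from Lemma 3. Put $r=g\lfloor n_0/(4L)\rfloor$, so that $K\le8rL$. Use the cells to form two disjoint *banks*. Each bank has groups $\Gamma_p$, for $-L<p\le L$, and each group consists of $r/g$ cells.

**Heterozygous sites.** For SNP $j$, *open* the cells in groups $p\le j$ of bank 1 and in groups $p\le L+1-j$ of bank 2. If necessary, close the first cell of bank 1 so that the number of open cells has the parity of $C_j$.

In each open cell, choose one row uniformly and independently. Set its entry in column $j$ to zero, and multiply the other entries of that column in the cell by $g/(g-1)$. All entries stay in $[-1,1]$, and cell sums do not change.

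Let $H_j^a$ be the set of chosen rows in bank $a$, and put $H_j=H_j^1\cup H_j^2$. Let $\xi_j^a$ be the change made to column $j$ in bank $a$. It is orthogonal to every column of $X$. Its restrictions to different cells are independent and centered, with squared length at most 2. By Hoeffding's lemma, $\xi^1_j$, $\xi^2_j$ and their sum are 1-subgaussian.

Two SNPs choose the same row of a common open cell with probability $1/g$. By Chernoff's bound, with probability at least $0.99$ both banks satisfy (2) with $\theta=1/(2g^2)$. In bank 2, the SNPs are taken in reverse order.

**Homozygous sites.** Round the entries of column $j$ outside $H_j$ by the walk, with

$$\mathcal N=\Big\{u:\sum_su_s=0\Big\},\qquad|u|_*^2=|u|^2+|X^Tu|^2/L .$$

These entries sum to $Km_j=C_j-K$, which has the parity of $K-|H_j|$. So a fractional pivot $t$ always has a free companion $s$. Since $|e_t-e_s|_*^2\le6$, Lemma 2 applies with all weights equal to 6.

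Call the result $U_j$, and put $\xi_j=U_j-X_j$. Different columns are generated independently. The functional $u\mapsto\langle\alpha+X\beta,u\rangle$ has squared dual norm at most $|\alpha|^2+L|\beta|^2$. Thus, for $a=1,2$,

$$\mathbb E\Big[e^{\langle\alpha+X\beta,\ \xi_j-\xi_j^a\rangle}\ \Big|\ H_j^a\Big]\le e^{193(|\alpha|^2+L|\beta|^2)} . \tag{7}$$

In the same way, $\xi_j$ is 193-subgaussian. By Fact 1, with probability at least $0.98$,

$$\|(\xi_j)_j\|^2\le CK,\qquad\|(\xi_j^1)_j\|^2\le CK. \tag{8}$$

**The remaining error.** Let $A$ have entries $\pm1$ exactly where $U$ is zero, and zeros elsewhere. The rows of $U+A$ and $U-A$ are $N$ haplotypes with the correct single counts. Their pair counts $C'_{ij}$ satisfy

$$2(C_{ij}-C'_{ij})=\tau_{ij}-\langle A_i,A_j\rangle,\qquad\text{where }\ \tau_{ij}=\langle X_i,X_j\rangle-\langle U_i,U_j\rangle .$$

So $\tau_{ij}$ is an integer with the parity of $|H_i\cap H_j|$. It remains to achieve $\langle A_i,A_j\rangle=\tau_{ij}$.

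The banks are disjoint, and each $\xi_j^a$ is orthogonal to the columns of $X$. Therefore, for $i<j$, we have $\tau_{ij}=\sigma^1_{ij}+\sigma^2_{ij}$, where

$$\sigma^1_{ij}=-\langle X_i+\xi_i,\ \xi_j-\xi_j^1\rangle,\qquad\sigma^2_{ij}=-\langle X_j+\xi_j^1,\ \xi_i-\xi_i^2\rangle .$$

Round each $\sigma^1_{ij}$, independently and without bias, to a neighboring integer $\tau^1_{ij}$ with the parity of $|H_i^1\cap H_j^1|$. Put $\tau^2_{ij}=\tau_{ij}-\tau^1_{ij}$. This integer has the parity of $|H_i^2\cap H_j^2|$.

**Phasing the two banks.** For bank 1, condition on all the sets $H_j^1$. Reveal the remaining randomness of the columns in increasing order, revealing each pair's rounding once both of its columns are known.

The vectors $\xi_i$ with $i<j$ are known before column $j$. Suppose they satisfy the bound in (8). Apply (7) with $\alpha=\sum_{i<j}\beta_i\xi_i$, and apply Hoeffding's lemma to the roundings. This shows that $(\tau^1_{ij})_{i<j}$ is conditionally subgaussian with constant

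$$193(CK+L)+1\le\kappa_0rL,$$

where $\kappa_0$ is an absolute constant.

For bank 2, condition on all the sets $H_j^2$ and reveal the columns in decreasing order. The same argument, with $\alpha=\sum_{j>i}\beta_j\xi_j^1$, applies to $(\tau^2_{ij})_{j>i}$.

For the analysis, whenever the columns already revealed violate (8), replace the current target by independent unbiased roundings of zero to the required parities. The modified targets satisfy the hypotheses of Proposition 1, and they equal the true targets when (8) holds.

Apply Proposition 1 to each bank. Together the two phasings give $\langle A_i,A_j\rangle=\tau_{ij}$ for all $i<j$. The total failure probability is at most

$$0.05+0.01+0.02+2(0.05)<1/4.$$

Every step takes polynomial time. This proves parts 1 and 2.

**Avoiding a haplotype.** Fix $h\in\{\pm1\}^L$. We have $\mathbb EU_{sj}=X_{sj}$ and $\Pr(U_{sj}=0)\le1/g\le\eta/4$. Hence

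$$\Pr(U_{sj}=-h_j)=\tfrac12\big(1-\Pr(U_{sj}=0)-h_jX_{sj}\big)\ge\eta/8 .$$

If this event occurs for some $j$, then neither haplotype of participant $s$ equals $h$. The columns are independent, so $h$ occurs with probability at most $Ke^{-\eta L/8}$. This proves part 3. ∎

## F Proofs of Lemma 1, Theorem 2, Theorem 3 and Corollary 2

**Proof of Lemma 1.** Put $W=16(D-\operatorname{Cov}^\circ Z)/\eta^2$, so that $\|W\|\le1/2$. The operator norm is submultiplicative under entrywise products. The entrywise sine therefore satisfies

$$\|\sin(\pi W/2)\|\le\sinh(\pi/4)<1 .$$

Let $G$ be a centered Gaussian vector, independent of $Z$, with covariance $I+\sin(\pi W/2)$. The signs of two standard Gaussians with correlation $x$ have correlation $\frac2\pi\arcsin x$. So $\operatorname{sign}(G)$ has off-diagonal covariance $W$. The vector

$$Z+(m-\mathbb EZ)+\tfrac\eta4\operatorname{sign}(G)$$

is a witness with slack $\eta/2$. ∎

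**Proof of Theorem 2.** Let $x$ be a haplotype from the chain, and write $\mathbb E[x_{j+1}\mid x_j]=\alpha_j+\beta_jx_j$. Then $|\alpha_j|+|\beta_j|\le1-2\gamma$.

Put $\rho=1-\gamma^2/4$, and define a signed measure on $\{\pm1\}^L$ by

$$\nu(z)=\mathbb E\prod_j\frac{1+z_jx_j/\rho}2 .$$

It has total mass 1. Under $\nu$, the vector $\rho z$ has the same means and off-diagonal second moments as $x$.

We show that $\nu$ is positive. Summing out $x_1,x_2,\dots$ in turn gives

$$\nu(z)=\prod_j\frac{1+z_ja_j/\rho}2,\qquad a_1=\mathbb Ex_1,\qquad a_{j+1}=\alpha_j+\beta_j\,\frac{a_j+z_j/\rho}{1+z_ja_j/\rho}.$$

If $|a_j|\le1-\gamma$, the last fraction has absolute value

$$1+\frac{(1-\rho)(1-z_ja_j)}{\rho+z_ja_j}\le1+\gamma .$$

Then $|a_{j+1}|\le(1-2\gamma)(1+\gamma)\le1-\gamma$. By induction, all factors are positive. Thus $\nu$ is a probability distribution that can be sampled site by site. Take $Z=\rho z$.

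Next, the innovations $x_1-\mathbb Ex_1$ and $x_{j+1}-\alpha_j-\beta_jx_j$ form a $\frac12$-subgaussian vector, by Hoeffding's lemma. The vector $x-\mathbb Ex$ is its image under a matrix of norm at most $\sum_{k\ge0}(1-2\gamma)^k=1/(2\gamma)$. So $x-\mathbb Ex$ is $\gamma^{-2}$-subgaussian.

Apply Fact 1 to the sample mean and Fact 3 to the sample covariance. With probability at least $1-e^{-L}$, both $|m-\mathbb EZ|$ and $\|D-\operatorname{Cov}^\circ Z\|$ are $O_\gamma(\sqrt{L/N})$. Lemma 1 with $\eta=\gamma^2/4$ completes the proof. ∎

**Proof of Theorem 3.** Let $C_j=N/2$ and $C_{ij}=\lfloor N/4\rfloor+z_{ij}$. Here the $z_{ij}$ are independent uniform integers in $[-cN/\sqrt L,\,cN/\sqrt L]$, regarded as a symmetric matrix $z$ with zero diagonal.

For a small absolute constant $c$, Fact 1 applied to the upper triangle gives $\|z\|\le N/200$ with probability at least $1/2$. In that event $m=0$ and

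$$\|D\|\le(4\|z\|+2L)/N\le1/32 .$$

Lemma 1, with $Z=0$ and $\eta=1$, gives slack $1/2$. The number of count sets with slack $1/2$ is therefore at least

$$\tfrac12\big(cN/\sqrt L\big)^{L(L-1)/2}\ge2^{(1/4-o(1))L^2\log L}.$$

At most $2^{NL}\le2^{(1/4-\varepsilon)L^2\log L}$ count sets have a solution. ∎

**Proof of Corollary 2.** Here $m=0$ and $r_{ij}=D_{ij}$. Changing the sign of $r_{ij}$ replaces $C_{ij}$ by the integer $N/2-C_{ij}$, so every sign assignment gives a count set.

For uniformly random signs and small $c$, Fact 1 applied to the upper triangle gives $\|D\|\le1/32$ with probability at least $1-e^{-L}$. In that event, Lemma 1 gives slack $1/2$, and Theorem 1 gives a solution. ∎
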